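# The Limit of Multicalibration Boosting: Convergence, Divergence, and a Sharp Replay Criterion

Claude

*Autonomous unpublished manuscript*

**Abstract.** Ye and Li (2026) identify the limit of multicalibration boosting (MCBoost) as a Bregman projection onto the cumulative span of the audit class. Their theorem assumes that the boosting path is Cauchy and that every selected direction has a fixed edge over that entire span. We remove both assumptions, for audit classes that may depend on the predictions. In round $b$, the auditor need only find a fraction $\kappa_b$ of the largest violation in the class it examines. With probability $p_b$, that class is taken from a uniformly chosen earlier round. The projection theorem holds almost surely whenever $\sum_b\kappa_bp_b/b=\infty$, and for nonincreasing $\kappa_b$ this condition is necessary. The same sum controls the rate. Without replay, the predictors can circle forever, even with five covariate values, squared loss, four smooth audit functions and an exact auditor. For constrained regression, we show that deferring the projection gives convergence to the nearest feasible multicalibrated predictor.

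## 1 Introduction

A multicalibrated predictor has residuals that are uncorrelated with a family of tests, which may look at both the covariates and the prediction (Hébert-Johnson et al., 2018). Such predictors are usually built by boosting: an auditor finds a violated test, and the predictor is corrected in that direction (Kim et al., 2019; Deng et al., 2023; Globus-Harris et al., 2023). A potential argument shows that the violations become small. It does not say whether the predictors converge, or to what. The difficulty is that each update changes the tests.

The main theorem of Ye and Li (2026, Theorem 1) describes the limit as the Bregman projection of the optimal predictor onto $f^{(0)}+\mathcal F$. Here $f^{(0)}$ is the initial predictor and $\mathcal F$ is the closed span of the audit directions. Two hypotheses concern the trajectory itself. First, the path is assumed to be Cauchy. Second, the direction selected in each round must achieve a fixed fraction of the best normalized correlation in all of $\mathcal F$.

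Even a perfect auditor need not meet the second hypothesis. Take squared loss, an orthonormal audit class $\{e_k\}$, and initial residual $\sum_k e_k/k$. The fraction achieved in round $b$ is of order $b^{-1/2}$. With prediction-dependent tests, $\mathcal F$ also contains directions that the auditor no longer sees.

### 1.1 This paper

We replace these hypotheses by a condition on the algorithm's parameters. Ye and Li allow tests to be evaluated at either the current or the initial predictor. We interpolate between the two options by sometimes repeating an earlier audit, with the same step size and one auditor call per round.

I. **The limit theorem without trajectory assumptions.** If $\sum_b\kappa_bp_b/b=\infty$, the risk converges to its infimum over the cumulative span and the scores converge in $L_2$. For strictly convex losses, the predictors converge to the Bregman projection whenever it exists (Theorem 1). The theorem of Ye and Li is a special case.

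II. **Necessity.** For nonincreasing $\kappa_b$, the criterion is exact (Theorem 3). Without replay, convergence fails on a smooth five-point problem, and no learning-rate schedule in $(0,1]$ produces a multicalibrated limit (Theorem 4).

III. **Constraints.** For squared loss, we identify the limit under a convex constraint that may remain active forever (Theorem 5).

IV. **Rates.** The excess risk over a finite ensemble decays as $\exp(-\frac18\sum_{b<B}\kappa_bp_b/b)$. For exact auditors, this is optimal up to the constant in the exponent (Theorem 6).

Section 2 defines the algorithm, Section 3 states the results, and the appendices contain the proofs.

### 1.2 Related work

For a fixed class and squared loss, boosting is the weak greedy algorithm. Jones (1987) proved its convergence. Temlyakov (2000) showed that $\sum_b\kappa_b/b=\infty$ suffices, and Livshitz and Temlyakov (2001) proved necessity for monotone sequences. Our criterion reduces to theirs when $p_b=1$, and we use their counterexample in Theorem 3(i). Convex losses over a fixed class are treated by Zhang and Yu (2005) and Temlyakov (2012). For fixed-class rates, see DeVore and Temlyakov (1996), Klusowski and Siegel (2023), and Spivak and Temlyakov (2026). From this literature we borrow the bound on excess risk by a coefficient sum times the largest violation. Telgarsky et al. (2015) showed that risk minimization forces fitted probabilities to converge even without a minimizer, and parts (ii) and (iii) of Theorem 1 use that principle.

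For prediction-dependent classes, Haimovich et al. (2026) ask whether the predictors converge. They prove that successive differences vanish, geometrically so under a contraction condition. Theorem 4 gives a negative answer in general. Globus-Harris and Livni Navon (2026) give guarantees at a finite stopping time. Our five-point example is inspired by Dinh et al. (2009), who showed that sub-Riemannian gradient trajectories can accumulate on a closed curve.

Revisiting classes in an arbitrary order is not enough, since products of three orthogonal projections can diverge (Kopecká and Paszkiewicz, 2017). Random orders restore convergence for a fixed finite family (Melo et al., 2022). Our family grows with the trajectory, and we sample it by the urn scheme of Simon (1955).

## 2 Multicalibration and MCBoost with replay

Let $L(Y,u)$ be a loss with score $s(Y,u)$, its derivative or a subgradient in $u$. Write $\mathcal L(f)=\mathbb E L(Y,f(X))$. Norms and inner products are those of $L_2=L_2(\mathbb P_X)$, and $0/0=0$.

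An audit class $\mathcal H_{\rm aud}$ consists of measurable functions $h(x,u)$. At a predictor $f$, it provides the directions
$$\mathcal H(f)=\{h(\cdot,f(\cdot)):h\in\mathcal H_{\rm aud}\},$$
which we assume lie in $L_2$.

**Definition 1.** A predictor $f$ is *exactly multicalibrated* if $\mathbb E[h(X)s(Y,f(X))]=0$ for all $h\in\mathcal H(f)$.

Put $\bar s(x,u)=\mathbb E[s(Y,u)\mid X=x]$ and $g^{(b)}=\bar s(\cdot,f^{(b)}(\cdot))$. The constant $c_L$ below is specified in Condition 1.

**Algorithm 1 (MCBoost with replay).** The inputs are $f^{(0)}\in L_2$ and probabilities $p_b\in[0,1]$. For $b=0,1,\dots$:

1. *Choose an anchor $J_b$.* Set $J_0=0$. For $b\ge1$, with probability $1-p_b$ set $J_b=b$ and call the round *fresh*. Otherwise draw $I$ uniformly from $\{0,\dots,b-1\}$ and *replay* round $I$ by setting $J_b=J_I$. All draws are independent.
2. *Audit.* The auditor returns $h^{(b)}\in\mathcal H(f^{(J_b)})$, fitted to the current score $g^{(b)}$.
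3. *Update.* Set
$$f^{(b+1)}=f^{(b)}-\eta^{(b)}h^{(b)},\qquad \eta^{(b)}=\frac{\langle g^{(b)},h^{(b)}\rangle}{2c_L\|h^{(b)}\|^2}.$$

The auditor's choice is a function of $J_0,\dots,J_b$. "Almost surely" and $\mathrm E_J$ refer to the anchors.

### 2.1 Earlier algorithms as instances

The choices $p_b=0$ and $p_b=1$ give the dynamic and static options of Ye and Li. If the tests ignore the prediction, the anchor has no effect, and ordinary boosting can be analyzed with $p_b=1$. Replay adds no evaluations at prediction time, because computing $f^{(b)}(x)$ already produces all earlier values $f^{(j)}(x)$.

### 2.2 The cumulative span and a motivating example

Define
$$\mathcal F=\overline{\operatorname{span}}\bigcup_{b\ge0}\mathcal H(f^{(J_b)}),\qquad \mathcal P=\operatorname*{arg\,min}_{f\in f^{(0)}+\mathcal F}\mathcal L(f).$$
If $\mathcal L$ has a global minimizer $f^*$, the Bregman divergence from $f^*$ is $\mathcal L(f)-\mathcal L(f^*)$. Then $\mathcal P$ is the set of Bregman projections of $f^*$ onto $f^{(0)}+\mathcal F$.

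**Example 1.** Take two equiprobable points, the loss $(Y-u)^2/2$, and the tests $\mathbf 1\{u<1/2\}$ and $\mathbf 1\{u\ge1/2\}$. Let $f^*=(0.6,1)$ and $f^{(0)}=(0,0.8)$. Then $\mathcal F=\mathbb R^2$ and $\mathcal P=\{f^*\}$.

Without replay, correcting the largest normalized violation gives $f^{(1)}=(0.6,0.8)$, and $f^{(b)}=(0.7,0.9)$ for $b\ge2$. The limit exists but is not the projection, because the test separating the two points has been lost.

## 3 Theory of MCBoost with replay

**Condition 1 (Smooth convex risk).** The risk is finite and bounded below on $L_2$. The conditional risk $u\mapsto\mathbb E[L(Y,u)\mid X=x]$ has derivative $\bar s(x,u)$, which is nondecreasing and $2c_L$-Lipschitz in $u$, and $\bar s(\cdot,0)\in L_2$.

Thus $\mathcal L$ is convex, its gradient is $2c_L$-Lipschitz, and $\nabla\mathcal L(f^{(b)})=g^{(b)}$. Under the usual moment assumptions, this covers squared loss, for which we take $c_L=1/2$, and the logistic and Huber losses. It covers pinball loss when the conditional density of $Y$ is bounded.

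**Condition 2 (Edge within the audited class).** There are constants $\kappa_b\in(0,1]$ such that
$$\frac{|\langle g^{(b)},h^{(b)}\rangle|}{\|h^{(b)}\|}\ge\kappa_b\sup_{h\in\mathcal H(f^{(J_b)})}\frac{|\langle g^{(b)},h\rangle|}{\|h\|}.$$

The supremum is over the class being searched, so the condition concerns only the accuracy of that search. An auditor is *exact* if $\kappa_b=1$. Least squares over a class closed under scaling is exact.

**Notation.** Let $\Delta_b=\mathcal L(f^{(b)})-\inf_{f^{(0)}+\mathcal F}\mathcal L$ and $\|g\|_*=\sup\{\langle g,h\rangle:h\in\mathcal F,\ \|h\|\le1\}$.

### 3.1 The limit of the boosting path

**Theorem 1 (Convergence and projection).** Assume Conditions 1 and 2 and
$$\sum_{b\ge1}\frac{\kappa_bp_b}{b}=\infty.\tag{1}$$
Then the following hold almost surely.

(i) $\Delta_b\downarrow0$, and every weak cluster point of the iterates lies in $\mathcal P$.

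(ii) The scores converge in $L_2$ to a function $g^{(\infty)}\perp\mathcal F$, and $\|g^{(b)}\|_*^2\le4c_L\Delta_b$.

(iii) If $\bar s(x,\cdot)$ is strictly increasing for almost every $x$, the iterates converge in $\mathbb P_X$-probability to a $[-\infty,\infty]$-valued function $f^{(\infty)}$. If $\mathcal P$ is nonempty, then $\mathcal P=\{f^{(\infty)}\}$.

(iv) If $\mathcal L$ is strongly convex, as for squared loss, then $\mathcal P=\{f^{(\infty)}\}$ and $f^{(b)}\to f^{(\infty)}$ in $L_2$.

To recover the theorem of Ye and Li, take a run satisfying their hypotheses, regard its span $\mathcal F$ as a prediction-independent audit class, and set $p_b=1$. Their edge condition gives Condition 2 with constant $\kappa_b$. Their assumed limit lies in $\mathcal P$ by (i) and is stationary by (ii).

For constant $\kappa_b$, replaying a vanishing fraction of rounds, such as $p_b=1/\log(b+2)$, satisfies (1). Fresh rounds then make the limit calibrated at its own predictions.

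**Corollary 2.** In the setting of Theorem 1(iii), suppose that $\mathcal P\neq\emptyset$ and $\sum_b(1-p_b)=\infty$. Almost surely,
$$\mathbb E\big[h(X,f^{(\infty)}(X))\,s(Y,f^{(\infty)}(X))\big]=0$$
for every $h\in\mathcal H_{\rm aud}$ that is dominated by a square-integrable function of $x$ and for which $h(x,\cdot)$ is continuous at $f^{(\infty)}(x)$ for almost every $x$.

For bucket tests, the continuity requirement holds when the limit puts no mass on bucket endpoints.

### 3.2 Necessity of replay

**Theorem 3 (The criterion is sharp).** Fix $\delta\in(0,1)$ and use squared loss.

(i) Suppose $\kappa_b$ is nonincreasing and (1) fails. There is a problem, with an auditor satisfying Condition 2, for which $\lim_b\Delta_b>0$ with probability at least $1-\delta$.

(ii) Suppose $\sum_bp_b/b<\infty$. There is a problem with an exact auditor for which, with probability at least $1-\delta$, the iterates have no limit in $\mathbb P_X$-probability.

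These examples use infinite classes with discontinuous tests. For the default dynamic algorithm, neither feature is needed.

**Theorem 4 (Divergence without replay).** There exist a distribution with $X$ uniform on five points and $Y$ binary, functions $w_1,\dots,w_4\in C_c^\infty(\mathbb R)$, and a nonempty open set of initial predictors with the following property. Use squared loss, $p_b=0$, and an exact auditor for $\operatorname{span}\{w_1(u),\dots,w_4(u)\}$. Multiply the steps by any learning rates $\nu_b\in(0,1]$.

(i) If $\sum_b\nu_b=\infty$, the set of cluster points of the iterates is a circle of positive radius.

(ii) If $\sum_b\nu_b<\infty$, the iterates converge to a predictor that is not exactly multicalibrated.

The distribution is the empirical distribution of 35 observations, so the example also applies to the exact-oracle iteration of Haimovich et al. (2026). It does not satisfy the hypotheses of Ye and Li. On the same problem, Algorithm 1 with any constant $p_b\in(0,1)$ converges almost surely to an exactly multicalibrated predictor.

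### 3.3 Projection operator: a limit under active constraints

For predictors constrained to a set $O$, Ye and Li (2026, Theorem 2) assume that the projection eventually becomes inactive and that the limit is interior. For squared loss, both assumptions can be avoided by projecting the accumulated sum, as Trevisan et al. (2009) do for clipping. Starting from $F^{(0)}=f^{(0)}\in O$, replace the update by
$$F^{(b+1)}=F^{(b)}-\eta^{(b)}h^{(b)},\qquad f^{(b+1)}=P_OF^{(b+1)},\tag{2}$$
where $P_O$ is the metric projection. Scores and tests are still evaluated at the predictors $f^{(b)}$.

**Theorem 5.** Use squared loss, and let $O\subset L_2$ be closed and convex with $f^*=\mathbb E[Y\mid X]\in O$. Under Condition 2 and (1), the iterates $f^{(b)}$ in (2) almost surely converge in $L_2$ to the point of
$$\mathcal M=\{f\in O:f-f^*\perp\mathcal F\}$$
nearest to $f^{(0)}$.

### 3.4 Convergence rates

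**Theorem 6.** Assume Conditions 1 and 2. Fix $n\ge1$ and condition on $J_0,\dots,J_{n-1}$. Let $f=f^{(0)}+\sum_{j,i}c_{ji}h_{ji}$ be a finite sum, where $j\in\{J_0,\dots,J_{n-1}\}$ and $h_{ji}\in\mathcal H(f^{(j)})$. Put $R_j=\sum_i|c_{ji}|\,\|h_{ji}\|$ and $R^2=\sum_jR_j^2$. For $B\ge n$,
$$\mathrm E_J\big(\mathcal L(f^{(B)})-\mathcal L(f)\big)_+\le\Big\{\big(\mathcal L(f^{(0)})-\mathcal L(f)\big)_++c_LR^2\Big\}\exp\Big(-\frac18\sum_{b=n}^{B-1}\frac{\kappa_bp_b}{b}\Big).$$
Conversely, in Example 1 with an exact auditor and $p_1\le1/2$,
$$\mathrm E_J\big(\mathcal L(f^{(B)})-\mathcal L(f^*)\big)\ge\frac1{200}\exp\Big(-2\sum_{b=1}^{B-1}\frac{p_b}{b}\Big).$$

For constant parameters, the exponential factor in the upper bound is at most $(n/B)^{\kappa p/8}$. No bound on the iterates and no monotonicity of the parameters is required. For squared loss, a fixed class and constant $\kappa$, the results cited in Section 1.2 give better exponents.

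**Remark (Stopping).** Replay preserves the usual stopping bound. Stop at the first fresh round whose selected normalized violation is at most $\alpha$. Every earlier fresh round lowers the risk by at least $\alpha^2/(4c_L)$. If $p_b\le1/2$, the expected number of rounds is therefore $O\big(1+c_L\{\mathcal L(f^{(0)})-\inf\mathcal L\}/\alpha^2\big)$.

## 4 Discussion

The projection description of MCBoost holds without assumptions on the trajectory, provided earlier audits are revisited often enough. For nonincreasing auditor accuracy, (1) says exactly how often uniform replay must occur.

Like the theorem they extend, these results concern a fixed distribution, which may be empirical. They do not address generalization. We have not determined the best constant in the rate, or whether the algorithm without replay can diverge with finitely many groups and fixed buckets.

## Appendix A. Proofs of convergence

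Write $\beta=2c_L$. We prove the rate first.

### A.1 Proof of Theorem 6

Let $\ell_b=\|f^{(b+1)}-f^{(b)}\|$ and $D_b=\mathcal L(f^{(b)})-\mathcal L(f)$. In round $b$, let $V_j=\sup_{h\in\mathcal H(f^{(j)})}|\langle g^{(b)},h\rangle|/\|h\|$. Smoothness and Condition 2 give
$$D_b-D_{b+1}\ge\frac\beta2\ell_b^2,\qquad \ell_b\ge\frac{\kappa_bV_{J_b}}\beta.\tag{3}$$

*The potential.* Fix $b\ge n$. For each anchor $j$ used before round $b$, define
$$N_j=\#\{t<b:J_t=j\},\qquad S_j=R_j+\sum_{t<b:\,J_t=j}\ell_t,\qquad a_j=\frac{S_j}{N_j},$$
with $R_j=0$ for $j\ge n$. Given the past, $J_b=j$ with probability $p_bN_j/b$. Set
$$Q_b=\sum_j\frac{S_j^2}{N_j},\qquad U_b=\frac\beta6Q_b,\qquad \Psi_b=(D_b+U_b)\mathbf 1\{D_b>0\}.$$
We claim that
$$\mathrm E_J[\Psi_{b+1}\mid J_0,\dots,J_{b-1}]\le\Big(1-\frac{\kappa_bp_b}{8b}\Big)\Psi_b.\tag{4}$$
If $D_b\le0$, both sides vanish. Suppose $D_b>0$. Convexity and Cauchy–Schwarz give
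$$D_b\le\langle g^{(b)},f^{(b)}-f\rangle\le\sum_jS_jV_j\le\Big(Q_b\sum_jN_jV_j^2\Big)^{1/2}.\tag{5}$$
In particular, $U_b>0$.

*A fresh round.* Here $Q_{b+1}=Q_b+\ell_b^2$, so (3) gives $\Psi_{b+1}\le\Psi_b$.

*A replay with anchor $j$.* Here
$$Q_{b+1}-Q_b=\frac{(S_j+\ell_b)^2}{N_j+1}-\frac{S_j^2}{N_j}=\ell_b^2-\frac{N_j}{N_j+1}(\ell_b-a_j)^2\le\frac32\ell_b^2-\frac14a_j^2,$$
using $N_j\ge1$ and $(\ell-a)^2\ge a^2/2-\ell^2$.

If $D_{b+1}>0$, then (3) shows that the potential drops by at least $\beta\ell_b^2/4+\beta a_j^2/24$. If $D_{b+1}\le0$, it drops by $D_b+U_b\ge D_b+\beta a_j^2/24$. In both cases,
$$\Psi_b-\Psi_{b+1}\ge\min\Big\{\frac{\kappa_b^2V_j^2}{4\beta},D_b\Big\}+\frac{\beta a_j^2}{24}.$$

*Averaging.* For $x_j\ge0$ and $N_j\ge1$, we have $\sum_jN_j\min\{x_j,D_b\}\ge\min\{\sum_jN_jx_j,D_b\}$. Also $\sum_jN_ja_j^2=Q_b$. By (5), the expected drop is at least
$$\frac{p_b}b\left[\min\Big\{\frac{\kappa_b^2D_b^2}{24U_b},D_b\Big\}+\frac{U_b}4\right].$$
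The arithmetic–geometric mean inequality gives
$$\frac{\kappa_b^2D_b^2}{24U_b}+\frac{U_b}8\ge\frac{\kappa_bD_b}{\sqrt{48}}\ge\frac{\kappa_bD_b}8.$$
Whichever term attains the minimum, the bracket is thus at least $\kappa_b(D_b+U_b)/8$. This proves (4).

*The initial value.* Cauchy–Schwarz gives $Q_n\le2R^2+2\sum_{t<n}\ell_t^2$. By (3), $D_n+U_n\le D_0+\beta R^2/3$, and hence $\Psi_n\le(D_0)_++c_LR^2$. Iterating (4) and using $(D_B)_+\le\Psi_B$ proves the upper bound.

*The lower bound.* In Example 1, round 0 is not replayed before round $B$ with probability $\prod_{b=1}^{B-1}(1-p_b/b)$. On that event, every later anchor places both points in the upper bucket. The path is then the one in the example, whose excess risk is at least $1/200$. Finally, $1-x\ge e^{-2x}$ on $[0,1/2]$. ∎

### A.2 Proof of Theorem 1

(i) Fix $n$ and one of the finitely many histories $J_0,\dots,J_{n-1}$. Let $\mathcal F_n=\operatorname{span}\bigcup_{t<n}\mathcal H(f^{(J_t)})$. For each $f\in f^{(0)}+\mathcal F_n$, Theorem 6 and monotonicity of the risk give $\lim_b\mathcal L(f^{(b)})\le\mathcal L(f)$ almost surely on that history.

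Apply this to a sequence of $f$ approaching the infimum over $f^{(0)}+\mathcal F_n$, for every $n$ and every history. Only countably many null sets arise. Since $\bigcup_n\mathcal F_n$ is dense in $\mathcal F$ and $\mathcal L$ is continuous, $\Delta_b\downarrow0$. The set $f^{(0)}+\mathcal F$ is weakly closed and $\mathcal L$ is weakly lower semicontinuous, so weak cluster points lie in $\mathcal P$.

(ii) A convex function with $\beta$-Lipschitz gradient satisfies
$$\mathcal L(f)\ge\mathcal L(\bar f)+\langle\nabla\mathcal L(\bar f),f-\bar f\rangle+\frac1{2\beta}\|\nabla\mathcal L(f)-\nabla\mathcal L(\bar f)\|^2$$
(Bauschke and Combettes, 2017, Theorem 18.15). Apply this to $f,f'\in f^{(0)}+\mathcal F$, with $\bar f$ their midpoint, and add. We obtain
$$\|\nabla\mathcal L(f)-\nabla\mathcal L(f')\|^2\le4\beta\Big\{\mathcal L(f)+\mathcal L(f')-2\inf_{f^{(0)}+\mathcal F}\mathcal L\Big\}.\tag{6}$$
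Hence the gradients along all minimizing sequences converge to the same limit $g^{(\infty)}$.

Subtracting $\beta^{-1}P_{\mathcal F}g^{(b)}$ from $f^{(b)}$ lowers the risk by at least $\|g^{(b)}\|_*^2/(2\beta)$. Thus $\|g^{(b)}\|_*^2\le2\beta\Delta_b$, and $g^{(\infty)}\perp\mathcal F$.

(iii) The map $\bar s(x,\cdot)$ extends to a homeomorphism from $[-\infty,\infty]$ onto a closed interval of the extended line. Every subsequence has a further subsequence along which $g^{(b)}\to g^{(\infty)}$ almost everywhere. Along it,
$$f^{(b)}(x)\to f^{(\infty)}(x):=\bar s(x,\cdot)^{-1}\big(g^{(\infty)}(x)\big).$$
This proves convergence in probability. If $\bar f\in\mathcal P$, then (6) gives $\nabla\mathcal L(\bar f)=g^{(\infty)}$, so $\bar f=f^{(\infty)}$.

(iv) A continuous $\mu$-strongly convex function has a unique minimizer $\bar f$ on a closed affine subspace, and $\frac\mu2\|f^{(b)}-\bar f\|^2\le\Delta_b$. ∎

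### A.3 Proof of Corollary 2

By the second Borel–Cantelli lemma, infinitely many rounds $j$ are fresh. Along these rounds, $h(\cdot,f^{(j)})$ lies in $\mathcal F$ and converges to $h(\cdot,f^{(\infty)})$ in probability. By domination it converges in $L_2$. The limit therefore lies in $\mathcal F$ and is orthogonal to $g^{(\infty)}=\bar s(\cdot,f^{(\infty)})$. ∎

### A.4 Proof of Theorem 5

We use the duality underlying Dykstra's algorithm (Boyle and Dykstra, 1986). Define
$$\Phi(F)=\tfrac12\|F-f^*\|^2-\tfrac12\operatorname{dist}(F,O)^2=\sup_{z\in O}\tfrac12\big(\|F-f^*\|^2-\|F-z\|^2\big).$$
This function is convex as a supremum of affine functions, and nonnegative because $f^*\in O$. Its gradient $P_OF-f^*$ is 1-Lipschitz.

The proofs of the upper bound in Theorem 6 and of Theorem 1(i)–(ii) use only these properties of the objective, and the fact that each anchor keeps its class of directions. They therefore apply to $\Phi$ and $F^{(b)}$. Hence $f^{(b)}$ converges in $L_2$ to some $f^{(\infty)}\in\mathcal M$.

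To identify the limit, let $S_\varepsilon$ minimize $\Phi(f^{(0)}+S)+\frac\varepsilon2\|S\|^2$ over $\mathcal F$, and put $q_\varepsilon=P_O(f^{(0)}+S_\varepsilon)$. As $\varepsilon\downarrow0$, the values $\Phi(f^{(0)}+S_\varepsilon)$ approach the infimum over $f^{(0)}+\mathcal F$. Thus (6) gives $q_\varepsilon\to f^{(\infty)}$.

For $z\in\mathcal M$,
$$\langle f^{(0)}-q_\varepsilon,z-q_\varepsilon\rangle\le\langle S_\varepsilon,q_\varepsilon-z\rangle=\langle S_\varepsilon,q_\varepsilon-f^*\rangle=-\varepsilon\|S_\varepsilon\|^2\le0.$$
The first three steps use, respectively, the projection inequality for $O$, the relation $z-f^*\perp\mathcal F$, and optimality of $S_\varepsilon$. In the limit, $\langle f^{(0)}-f^{(\infty)},z-f^{(\infty)}\rangle\le0$. This characterizes the nearest point of $\mathcal M$. ∎

## Appendix B. Proofs of necessity

For squared loss, an update subtracts from $g=f-f^*$ its orthogonal projection onto the selected direction.

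### B.1 Proof of Theorem 3(ii)

We make the predictor rotate during rounds so sparse that they are unlikely ever to be replayed.

*The space.* Let $\mathcal X=M\sqcup\{0,1,\dots\}$, where $M$ has three points of mass $1/6$ and the point $b$ has mass $2^{-b-2}$. Set $Y=0$. Let $e_b$ and $e_M$ be the normalized indicators of $\{b\}$ and $M$.

The functions supported on $M$ and orthogonal to $e_M$ form a plane. Choose a unit vector $y_0$ in it. Let $y_k$ be the projection of $y_{k-1}$ onto the line obtained by rotating $y_{k-1}$ counterclockwise through $1/k$. Since $\prod_k\cos(1/k)>0$ and $\sum_k1/k=\infty$, the sequence $y_k$ has no limit.

*The special rounds.* Since $\sum_bp_b/b<\infty$, we have $\liminf_bp_b=0$. We can therefore choose increasing times $t_k\ge2$, with gaps at least 2, such that
$$\sum_k\Big(p_{t_k}+\sum_{b>t_k}\frac{p_b}b\Big)<\delta,\qquad 2\cdot4^{1-t_k}<\|y_{k-1}-y_k\|.\tag{7}$$
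Put $T=\{t_k:k\ge1\}$. With probability at least $1-\delta$, every round in $T$ is fresh and is never replayed. On this event, $J_b=b$ for $b\in T$, and $J_b\notin T$ for $b\notin T$.

*The intended path.* Let $a_b=4^{-b}$ for $b\notin T$ and $a_b=0$ for $b\in T$. Set $\phi_b=e_b$, except that $\phi_{t_k-1}=e_{t_k-1}+\epsilon_ke_M$ with $\epsilon_k\in(0,1/k)$. With $k(b)=\#\{k:t_k<b\}$, define
$$r_b=y_{k(b)}+\sum_{i\ge b}a_ie_i\qquad(b\notin T),$$
$$r_{t_k}=y_{k-1}+\frac{a_{t_k-1}\epsilon_k}{1+\epsilon_k^2}\big(\epsilon_ke_{t_k-1}-e_M\big)+\sum_{i>t_k}a_ie_i.$$
Choose the $\epsilon_k$ successively so that, for each $x\in M$, the value $r_{t_k}(x)$ differs from every $y_i(x)$ and every earlier $r_{t_i}(x)$. Each choice excludes only countably many values. For each $x\in M\cup\{t_k-1\}$, the value $r_{t_k}(x)$ then occurs only once in the sequence $(r_b(x))_b$.

*The audit class.* The difference $d_k=r_{t_k}-r_{t_k+1}$ is supported on $M\cup\{t_k-1\}$. Define $h_*(x,u)=d_k(x)$ if $x$ is in this set and $u=r_{t_k}(x)$, and define $h_*=0$ elsewhere. Then
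$$h_*(\cdot,r_{t_k})=d_k,\qquad h_*(\cdot,r_b)=0\quad(b\notin T).$$
Take $\mathcal H_{\rm aud}=\{h_*,\phi_0,\phi_1,\dots\}$ and $f^{(0)}=r_0$. An exact auditor exists at every state, because $\phi_b/\|\phi_b\|\to0$ weakly.

*The path is followed.* On the event above, we show by induction that $f^{(b)}=r_b$.

If $b\notin T$, the only nonzero directions available are the $\phi_i$. We have $\langle r_b,\phi_i\rangle=a_i\mathbf 1\{i\ge b\}$ and $1\le\|\phi_i\|\le\sqrt2$. The auditor therefore selects $\phi_b$, and the update gives $r_{b+1}$.

If $b=t_k$, then $d_k\perp r_{t_k+1}$, so the normalized violation of $d_k$ is $\|d_k\|\ge\|y_{k-1}-y_k\|$. Every $\phi_i$ is orthogonal to $y_{k-1}$, so its normalized violation is at most $\|r_{t_k}-y_{k-1}\|\le2\cdot4^{1-t_k}$. By (7), the auditor selects $d_k$, and the update gives $r_{t_k+1}$.

Thus $f^{(t_k+1)}=y_k$ on $M$, and the iterates have no limit in probability. ∎

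### B.2 Proof of Theorem 3(i)

We use the following result.

**Lemma 7 (Livshitz and Temlyakov, 2001).** Let $1\ge\tau_1\ge\tau_2\ge\dots>0$ satisfy $\sum_k\tau_k/k<\infty$. There exist a real Hilbert space $\mathbb H$, a set $\mathcal D$ of unit vectors with dense span, a vector $r_0\in\mathbb H$, and elements $\varphi_k\in\mathcal D$ such that
$$|\langle r_{k-1},\varphi_k\rangle|\ge\tau_k\sup_{\varphi\in\mathcal D}|\langle r_{k-1},\varphi\rangle|,\qquad r_k=r_{k-1}-\langle r_{k-1},\varphi_k\rangle\varphi_k,$$
and $\inf_k\|r_k\|>0$.

If $\sum_bp_b/b<\infty$, part (ii) suffices, because $\Delta_b\to0$ would force convergence in $L_2$. Assume therefore that this sum diverges. Then $\kappa_b\to0$ and $\Pi_b:=\prod_{i=1}^{b-1}(1+p_i/i)\to\infty$.

*Visits to anchor 0.* Let $Z_b=\#\{t<b:J_t=0\}$. The process $Z_b/\Pi_b$, $b\ge1$, is a nonnegative martingale with mean 1. By the maximal inequality, with probability at least $1-\delta$ we have $Z_b\le\Pi_b/\delta$ for every $b$.

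Choose an integer $K\ge2/\delta$ such that $\kappa_b<1$ for $b\ge K$. Define $\tau(x)=1$ for $0<x\le K$, and $\tau(x)=\kappa_b$ for $K\Pi_b<x\le K\Pi_{b+1}$. This function is nonincreasing, and
$$\int_K^\infty\frac{\tau(x)}x\,dx=\sum_b\kappa_b\log(1+p_b/b)<\infty.$$
Lemma 7 thus applies with $\tau_k=\tau(k)$. On the event above, if round $b\ge1$ is the $k$th visit to anchor 0, then $k=Z_b+1\le K\Pi_b$. Hence $\tau_k\ge\kappa_b$.

*The problem.* Represent $\mathbb H$ isometrically as a space of centered Gaussian variables, and let $X$ be the underlying sample point. Every nonzero element is then nonzero almost everywhere. Set $Y=r_0(X)$, $f^{(0)}=0$, and
$$\mathcal H_{\rm aud}=\{\varphi(x)\mathbf 1\{u=0\}:\varphi\in\mathcal D\}.$$
The first step strictly lowers the risk, so all later iterates are nonzero elements of $\mathbb H$. Hence $\mathcal H(f^{(j)})=\{0\}$ for $j\ge1$, while $\mathcal F=\mathbb H$.

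At the $k$th visit to anchor 0, let the auditor return $\varphi_k$ if Condition 2 permits this, and any admissible element otherwise. Before round $K$, the element $\varphi_k$ is always permitted, since $\tau_k=1$. Afterwards an admissible element exists, since $\kappa_b<1$. On the event above, the auditor always returns $\varphi_k$. Thus $\Delta_b\ge\frac12\inf_k\|r_k\|^2>0$. ∎

### B.3 Proof of Theorem 4

Let $X$ be uniform on $\{0,\dots,4\}$, and put $\omega=e^{2\pi i/5}$. Let $A$ be a sufficiently large constant. All implicit constants below are absolute.

*The problem.* Let $Y\mid X=x$ be Bernoulli with mean $f^*(x)=(x+1)/7$. Write predictors as
$$f(x)=f^*(x)+\frac{A+u(x)}{20A},\qquad |u(x)|\le3.$$
The possible predictions at the five points lie in disjoint closed subintervals of $(0,1)$. Any smooth function of $(x,u(x))$ can therefore be written as a $C_c^\infty$ function of $f(x)$ alone. In this way, take $w_1,\dots,w_4$ to be the real and imaginary parts of
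$$H_1=\omega^x\,\frac{A+\psi(u(x))}{A+u(x)},\qquad H_2=\omega^{2x},\qquad\text{where }\ \psi(t)=\frac14\Big(\frac{t^3}3-t+\frac{it^2}2\Big).$$
One round with learning rate $\nu$ is $u'=u-\nu q$, where $q$ is the orthogonal projection of $A+u$ onto the span of these four real functions.

*Coordinates.* Put $m=\mathbb Eu$, $z=\mathbb E[u\omega^X]$ and $v=\mathbb E[u\omega^{2X}]$, so that
$$u(x)=m+2\operatorname{Re}(z\bar\omega^x)+2\operatorname{Re}(v\bar\omega^{2x}).$$
Define $\rho=|z|^2-1$ and
$$\lambda=\frac{\|A+u\|^2-A^2-2}{2A}=m+\frac{m^2+2\rho+2|v|^2}{2A}.$$
Consider the open set
$$\Omega=\{0<\lambda<1/A,\ \ |\rho|<\lambda,\ \ |v|<\lambda^2,\ \ |m|<1\}.$$
It contains $(m,z,v)=(1/(2A),1,0)$. On $\Omega$ we have $m=\lambda(1+O(1/A))$ and $|u|<3$.

*One round.* If $v=0$, direct expansion gives
$$\mathbb E[\omega^Xu^2]=2mz,\qquad \mathbb E[\omega^Xu^3]=3z(|z|^2+m^2).$$
A nonzero $v$ changes these expressions by $O(|v|)$. Since $\lambda^2<\lambda/A$, it follows that on $\Omega$
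$$G:=\mathbb E[(A+u)H_1]=\mathbb E[\omega^X\psi(u)]=\frac z4\big(\rho+i\lambda+O(\lambda/A)\big).\tag{8}$$
Also $\mathbb E[(A+u)H_2]=v$.

Because $H_1=\omega^x+O(1/A)$, the Gram matrix of the four real functions is $\frac12I+O(1/A)$. Consequently $\|q\|^2\asymp|G|^2+|v|^2\asymp\lambda^2$. The normal equations give $\mathbb E[qH_1]=G$ and $\mathbb E[qH_2]=v$, and so $\mathbb E[q\omega^X]=G+O(\lambda/A)$. Therefore
$$z'=z\Big\{1-\frac\nu4\big(\rho+i\lambda+O(\lambda/A)\big)\Big\},\qquad v'=(1-\nu)v,$$
$$\lambda-\lambda'=\frac{\nu(2-\nu)\|q\|^2}{2A}\asymp\frac{\nu\lambda^2}A.\tag{9}$$
Taking the modulus and argument of $z'/z$ gives
$$\rho'=\Big(1-\frac\nu2\Big)\rho+O\Big(\frac{\nu\lambda}A\Big),\qquad \arg\frac{z'}z=-\frac{\nu\lambda}4\big(1+O(1/A)\big).\tag{10}$$

*Invariance.* For large $A$, (9) gives $(1-\nu/4)\lambda<\lambda'<\lambda$. Then
$$|\rho'|\le(1-\nu/4)\lambda<\lambda',\qquad |v'|\le(1-\nu)\lambda^2<\lambda'^2,\qquad |m'|=O(1/A)<1.$$
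Thus $\Omega$ is invariant for every $\nu\in(0,1]$.

(i) Suppose $\sum_b\nu_b=\infty$. By (9), $\lambda_b\downarrow0$, and hence $m_b,\rho_b,v_b\to0$. Equation (9) also gives $\log(\lambda_b/\lambda_{b+1})\asymp\nu_b\lambda_b/A$, so $\sum_b\nu_b\lambda_b=\infty$.

By (10), the accumulated argument of $z_b$ tends to $-\infty$ in steps that tend to zero. The cluster set is therefore exactly the circle $\{m=v=0,\ |z|=1\}$.

(ii) Suppose $\sum_b\nu_b<\infty$. The step lengths are summable, so the iterates converge. By (9), $\lim_b\lambda_b>0$. Equation (8) and continuity then give $G\ne0$ at the limit, so one of the four tests is violated. ∎
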